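# Generalized Penalized Constrained Regression: Sharp Guarantees from a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized penalized constrained regression (G-PCR) is a box-constrained least squares estimator with a separable convex penalty. Alrashdi, Alazmi, and Alrasheedi characterized its limiting empirical distribution under noisy Gaussian features by means of the convex Gaussian min–max theorem. This paper gives an elementary, self-contained proof of their theorem. The optimality condition of the G-PCR depends on the features matrix through one Gaussian row and one further vector. A change of variables shows that the law of this vector, after an arbitrarily small perturbation of the cost, is at most $4\sqrt n$ times the standard Gaussian law, where $n$ is the sample size. Chebyshev's inequality absorbs this factor, and monotonicity of the subdifferential then identifies the estimator. No Gordon or Slepian inequality, minimax theorem, exponential concentration bound, or limit of an optimal cost is used. The proof covers every aspect ratio, every minimizer, noise with finite variance, and pseudo-Lipschitz test functions of every order.

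**Keywords:** penalized regression; sharp asymptotics; Gaussian design; change of variables; noisy features

**MSC:** 62J05; 62J07; 62E20

## 1. Introduction

### 1.1. Notations and Definitions

Vectors and matrices are written in bold, and $\|\cdot\|_2$ is the Euclidean norm. On $\mathbb R^p$, we also use the normalized inner product and norm
$$\langle\mathbf x,\mathbf y\rangle=\tfrac1p\,\mathbf x^\top\mathbf y,\qquad |\mathbf x|=\langle\mathbf x,\mathbf x\rangle^{1/2}.$$
A *standard Gaussian* vector or matrix has i.i.d. $\mathsf N(0,1)$ entries. We reserve $\mathbf H$ for a standard Gaussian vector in $\mathbb R^p$ that is independent of everything else, and $\varphi$ for its density. Convergence in probability is written $\xrightarrow{P}$. The letter $C$ denotes constants that do not depend on $p$. We need two definitions.

- A function $\psi:\mathbb R^2\to\mathbb R$ is **pseudo-Lipschitz** of order $k\ge1$ if $|\psi(\mathbf x)-\psi(\mathbf y)|\le C(1+\|\mathbf x\|_2^{k-1}+\|\mathbf y\|_2^{k-1})\|\mathbf x-\mathbf y\|_2$ for all $\mathbf x,\mathbf y$.
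- The **generalized Moreau envelope** of a convex function $f:\mathbb R\to\mathbb R$ is
$$\mathsf M_f(y;b,c,d)=\min_{c\le x\le d}\ \tfrac12(x-y)^2+bf(x),\qquad b\ge0.\tag{1}$$
The minimizing $x$ is the **generalized proximal operator** $\mathrm{prox}_f(y;b,c,d)$.

### 1.2. Motivation

Theorem 1 of Alrashdi et al. [1] says that, in high dimensions, the entries of the G-PCR estimate behave like the outputs of a scalar denoiser in Gaussian noise. Our aim is to obtain this directly from the first-order optimality condition.

Consider minimizing $\frac12\|\mathbf G\mathbf r\|_2^2+F(\mathbf r)$, where $\mathbf G\in\mathbb R^{m\times p}$ is standard Gaussian and $F$ is convex. For $\mathbf G\mathbf r\ne\mathbf 0$ and $\mathbf h\in\mathbb R^p$, define
$$\mathbf h(\mathbf G,\mathbf r)=\sqrt m\,\frac{\mathbf r}{\|\mathbf r\|_2}-\frac{\mathbf G^\top\mathbf G\mathbf r}{\|\mathbf G\mathbf r\|_2},\qquad Q_{\mathbf h}(\mathbf x)=\tfrac12\big(\sqrt m\,\|\mathbf x\|_2-\mathbf h^\top\mathbf x\big)_+^2.\tag{2}$$
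When $\mathbf h=\mathbf h(\mathbf G,\mathbf r)$, the convex functions $\frac12\|\mathbf G\,\cdot\|_2^2$ and $Q_{\mathbf h}$ have the same gradient at $\mathbf r$. A minimizer $\widehat{\mathbf r}$ of the matrix problem therefore also minimizes $Q_{\mathbf h}+F$ for $\mathbf h=\mathbf h(\mathbf G,\widehat{\mathbf r})$.

For separable $F$, this second problem is easy once a few empirical averages of $\mathbf h$ are known. The difficulty is that $\widehat{\mathbf r}$ depends on $\mathbf G$. We show that this dependence costs only a factor $4\sqrt m$ in probability relative to a standard Gaussian vector. Chebyshev's inequality gives failure probabilities of order $1/p$, so the factor is harmless.

### 1.3. Summary of Contributions and Related Work

Sharp asymptotics for penalized regression have been established by approximate message passing [2], by leave-one-out arguments [3], and by Stein formulae [4]. The shortest route known to us is the convex Gaussian min–max theorem (CGMT), which grew out of Gordon's inequality [5–7] and is the tool used in [1].

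The CGMT compares optimal *costs*. To locate the minimizer, one applies Gordon's inequality twice, once after a minimax exchange. One then computes the limit of the auxiliary cost and shows that it increases strictly when the predicted behavior is excluded. This last step is left implicit in [1]. It is carried out for the LASSO by Miolane and Montanari [8] and by Celentano et al. [9]. Recent comparison theorems extend the approach to matrix variables and training dynamics [10–12]. Among these, Panahi [12] compares zeros of Gaussian processes by interpolation.

Two lines of work are closest to ours. Malik and Hassibi [13] match the optimality conditions of the primal and auxiliary problems in order to derive message passing. They *assume* that the two problems share a solution and that the auxiliary vectors remain standard Gaussian. Lemmas A1 and A2 below are a proved substitute for an assumption of this kind. Separately, Maillard et al. [14] and Asgari et al. [15] study empirical risk minimizers with the Kac–Rice formula, evaluating the expected Hessian determinant on the exponential scale by random matrix theory. Our change of variables is of Kac–Rice type, but we never evaluate that determinant asymptotically. We bound it by the Jacobian of the auxiliary problem and then undo the change of variables.

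Several ingredients are borrowed. The function $Q_{\mathbf h}$ is the auxiliary cost of [6,7], with a Gaussian norm replaced by $\sqrt m$. Computing the density of a minimizer by adding a random linear term is the objective perturbation device of [16]; see also [17]. Lemma A4 adapts the general position argument of [18]. The analysis of the scalar problem is standard; compare [7,8,19].

The contributions are as follows.

- We prove a non-asymptotic domination inequality (Lemma A1), which to our knowledge is new. Its proof uses the chi density, a principal minor expansion, and the change of variables formula. It replaces both applications of Gordon's inequality.
- We deduce Theorem 1 of [1] from five empirical averages and one monotonicity inequality. Since the minimizer is controlled directly, the steps concerning optimal costs disappear.
- We require no smoothness or strong convexity of the penalty, and no moments beyond those needed to state the result.

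## 2. Problem Setup

### 2.1. Dataset Model

The responses and the observed features are
$$\mathbf y=\mathbf X\boldsymbol\theta_0+\boldsymbol\epsilon\in\mathbb R^n,\qquad \widehat{\mathbf X}=\mathbf X+\mathbf E\in\mathbb R^{n\times p}.\tag{3}$$

### 2.2. Main Assumptions

We work in the setting of [1], with $\boldsymbol\theta_0$, $\boldsymbol\epsilon$, $\widehat{\mathbf X}$, and $\mathbf E$ independent.

- The entries of $\boldsymbol\theta_0$ are i.i.d. copies of a centered variable $\Theta_0$ with $\mathbb E[\Theta_0^2]=\sigma_\theta^2\in(0,\infty)$.
- The entries of $\boldsymbol\epsilon$ are i.i.d. and centered, with variance $\sigma_\epsilon^2\in(0,\infty)$. They need not be Gaussian.
- The entries of $\widehat{\mathbf X}$ are i.i.d. $\mathsf N(0,(1-\sigma_e^2)/p)$, and those of $\mathbf E$ are i.i.d. $\mathsf N(0,\sigma_e^2/p)$, where $0\le\sigma_e^2<1$.
- $p\to\infty$ and $n/p\to\zeta\in(0,\infty)$.

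We abbreviate
$$a=\sqrt{1-\sigma_e^2},\qquad \sigma=\sqrt{\sigma_\epsilon^2+\sigma_e^2\sigma_\theta^2}.$$

### 2.3. Generalized Penalized Constrained Regression (G-PCR)

Fix $\alpha>0$, an interval $\mathbb V=[-L,U]$ with $L,U\in[0,\infty)$, and a convex function $\widetilde{\mathcal P}:\mathbb R\to\mathbb R$. With $\mathcal P(\boldsymbol\theta)=\sum_j\widetilde{\mathcal P}(\theta_j)$, the G-PCR is the program
$$\min_{\boldsymbol\theta\in\mathbb V^p}\ \|\widehat{\mathbf X}\boldsymbol\theta-\mathbf y\|_2^2+\alpha\,\mathcal P(\boldsymbol\theta).\tag{4}$$

## 3. Sharp Asymptotics

Let $H\sim\mathsf N(0,1)$ be independent of $\Theta_0$. The limit is governed by the scalar problem $\sup_{q\ge0}\inf_{\gamma>0}\mathcal O(q,\gamma)$, where
$$\begin{aligned}\mathcal O(q,\gamma)={}&\frac{q\sqrt\zeta}{2\gamma}+\frac{q\gamma\sqrt\zeta\,\sigma^2}{2}-\frac{q}{2\gamma\sqrt\zeta}-\frac{q^2}{4}\\&+q\gamma\sqrt\zeta\,a^2\,\mathbb E\Big[\mathsf M_{\widetilde{\mathcal P}}\Big(\Theta_0+\frac{H}{\gamma a\sqrt\zeta};\frac{\alpha}{q\gamma a^2\sqrt\zeta},-L,U\Big)\Big].\end{aligned}\tag{5}$$

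**Theorem 1** (General Performance Metric, [1])**.** *Under the assumptions of Section 2.2, let $(q_\star,\gamma_\star)$ be the unique optimal solution of the scalar problem, and put*
$$\eta(\theta,\xi)=\mathrm{prox}_{\widetilde{\mathcal P}}\Big(\theta+\frac{\xi}{\gamma_\star a\sqrt\zeta};\frac{\alpha}{q_\star\gamma_\star a^2\sqrt\zeta},-L,U\Big),\qquad\widehat\Theta=\eta(\Theta_0,H).\tag{6}$$
*Let $\widehat{\boldsymbol\theta}$ be any minimizer of (4). Then, for every pseudo-Lipschitz $\psi$ for which $\psi(\widehat\Theta,\Theta_0)$ is integrable,*
$$\frac1p\sum_{j=1}^p\psi(\widehat\theta_j,\theta_{0,j})\xrightarrow{P}\mathbb E\big[\psi(\widehat\Theta,\Theta_0)\big].\tag{7}$$

**Proof.** See Appendix A. □

**Remark 1** (Scope)**.** *The conditions $\sigma_e^2<1$ and $\mathbb E|\psi(\widehat\Theta,\Theta_0)|<\infty$ are implicit in [1], since they only say that the right side of (7) is a well-defined number. The second is automatic for orders $k\le2$.*

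**Remark 2** (Optimal Solutions)**.** *At $q=0$, the objective is defined by continuity and does not depend on $\gamma$; see (A5). Uniqueness of the optimal solution therefore forces $q_\star>0$, which (6) also requires. As in [1], uniqueness is part of the statement. Appendix B shows that it is equivalent to $q_\star>0$, and that it always holds for the $\ell_1$ and ridge penalties.*

**Corollary 1** (Prediction Risk, [1])**.** *In the setting of Theorem 1,*
$$\frac1p\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|_2^2\xrightarrow{P}\frac{\gamma_\star^{-2}-\sigma_\epsilon^2-\sigma_e^2\sigma_\theta^2}{1-\sigma_e^2}.$$

**Proof.** Take $\psi(x,\theta)=(x-\theta)^2$ and use the first identity in (A6). □

## 4. Conclusions

We derived the sharp asymptotics of the G-PCR from its optimality condition. The dependence between the estimator and the features is handled by a single finite-dimensional inequality, which holds for non-separable convex penalties as well. Unlike the CGMT, this inequality relies on the squared loss, and we have not extended it to general losses.

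## Appendix A. Proof of the Main Result

### Appendix A.1. Main Analysis Framework: Gaussian Domination

In this subsection, $m,p\ge1$ are arbitrary and $\mathbf G\in\mathbb R^{m\times p}$ is standard Gaussian. If $\mathbf G\mathbf r\neq\mathbf 0$, then by (2), the unit vector $\mathbf v=\mathbf r/\|\mathbf r\|_2$ and the vector $\mathbf h=\mathbf h(\mathbf G,\mathbf r)$ satisfy
$$\mathbf r=\|\mathbf r\|_2\mathbf v,\qquad\|\mathbf G\mathbf r\|_2=(\sqrt m\,\mathbf v-\mathbf h)^\top\mathbf r,\qquad\mathbf G^\top\mathbf G\mathbf r=\|\mathbf G\mathbf r\|_2(\sqrt m\,\mathbf v-\mathbf h).\tag{A1}$$

**Lemma A1** (Gaussian Domination)**.** *Let $F:\mathbb R^p\to\mathbb R$ be smooth and strongly convex, and let $\mathbf b$ be a random vector with density $\kappa$, independent of $\mathbf G$. Let $\widehat{\mathbf r}$ minimize $\frac12\|\mathbf G\mathbf r\|_2^2+F(\mathbf r)-\mathbf b^\top\mathbf r$. Then $\mathbf G\widehat{\mathbf r}\ne\mathbf 0$ almost surely, and for every Borel set $\mathcal B\subset\mathbb R^p$,*
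$$\mathbb P\big(\mathbf h(\mathbf G,\widehat{\mathbf r})\in\mathcal B\big)\le4\sqrt m\;\mathbb P(\mathbf H\in\mathcal B).$$

**Proof.** Fix $\mathbf r\ne\mathbf 0$, and let $\mathbf v=\mathbf r/\|\mathbf r\|_2$ and $\boldsymbol\Pi=\mathbf I_p-\mathbf v\mathbf v^\top$. For $\mathbf h\in\mathbb R^p$, write
$$\mathbf w=\sqrt m\,\mathbf v-\mathbf h,\qquad\chi=\mathbf w^\top\mathbf v,\qquad\lambda=\sqrt m\,\chi,\qquad\omega(\lambda)=\frac{e^{-\lambda}\lambda^{m-1}}{(m-1)!}.$$
If $\chi>0$, then $Q_{\mathbf h}$ is smooth near $\mathbf r$, with
$$\nabla Q_{\mathbf h}(\mathbf r)=\|\mathbf r\|_2\,\chi\,\mathbf w,\qquad\nabla^2Q_{\mathbf h}(\mathbf r)=\mathbf w\mathbf w^\top+\lambda\boldsymbol\Pi.\tag{A2}$$
For $\mathbf h=\mathbf h(\mathbf G,\mathbf r)$, (A1) gives $\chi=\|\mathbf G\mathbf v\|_2$ and $\nabla Q_{\mathbf h}(\mathbf r)=\mathbf G^\top\mathbf G\mathbf r$.

*Step 1: The law of $\mathbf h=\mathbf h(\mathbf G,\mathbf r)$ for fixed $\mathbf r$.* Complete $\mathbf u_1=\mathbf G\mathbf v/\chi$ to an orthonormal basis $\mathbf u_1,\dots,\mathbf u_m$ depending only on $\mathbf G\mathbf v$. Since $\mathbf G\boldsymbol\Pi$ is independent of $\mathbf G\mathbf v$, the vectors $\mathbf z_i=\boldsymbol\Pi\mathbf G^\top\mathbf u_i$ are i.i.d. $\mathsf N(\mathbf 0,\boldsymbol\Pi)$ and independent of $\chi$. We have $\mathbf w=\mathbf G^\top\mathbf u_1=\chi\mathbf v+\mathbf z_1$, and $\mathbf G^\top\mathbf u_i=\mathbf z_i$ for $i\ge2$. Thus
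$$\mathbf h=(\sqrt m-\chi)\mathbf v-\mathbf z_1,\qquad\mathbf G^\top\mathbf G=\mathbf w\mathbf w^\top+\mathbf Z^\top\mathbf Z,$$
where $\mathbf Z$ has rows $\mathbf z_2^\top,\dots,\mathbf z_m^\top$ and is independent of $\mathbf h$.

The law of $\mathbf h$ differs from the standard Gaussian law only in the direction $\mathbf v$. Dividing the chi density by the normal density at $\sqrt m-\chi$, we find that $\mathbf h$ has density
$$\frac{\chi^{m-1}e^{-\chi^2/2}}{2^{m/2-1}\Gamma(m/2)}\,\sqrt{2\pi}\,e^{(\sqrt m-\chi)^2/2}\,\varphi(\mathbf h)=c_m\,\omega(\lambda)\,\varphi(\mathbf h)\quad\text{on }\{\chi>0\}.\tag{A3}$$
By Stirling's bounds $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ and $m!\le m^{m+1/2}e^{1-m}$,
$$c_m=\frac{\sqrt{2\pi}\,e^{m/2}(m-1)!}{2^{m/2-1}\Gamma(m/2)\,m^{(m-1)/2}}\le\frac{\sqrt2\,e^m\,m!}{m^m}\le\sqrt2\,e\sqrt m<4\sqrt m.$$

*Step 2: The determinant.* Condition on $\mathbf h$. Put $\mathbf N=\nabla^2F(\mathbf r)+\mathbf w\mathbf w^\top\succ0$, and let $\mu_1,\dots,\mu_p\ge0$ be the eigenvalues of $\mathbf N^{-1/2}\boldsymbol\Pi\mathbf N^{-1/2}$. In a corresponding orthonormal eigenbasis, $\mathbf Y=\mathbf Z\mathbf N^{-1/2}$ has independent columns with laws $\mathsf N(\mathbf 0,\mu_j\mathbf I_{m-1})$.

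A Gram determinant is the product of the squared distances from each column to the span of the preceding ones. Hence, for a set $S$ of $s\le m-1$ columns,
$$\omega(\lambda)\,\mathbb E\det(\mathbf Y_S^\top\mathbf Y_S)=\omega(\lambda)\frac{(m-1)!}{(m-1-s)!}\prod_{j\in S}\mu_j=\frac{e^{-\lambda}\lambda^{m-1-s}}{(m-1-s)!}\prod_{j\in S}(\lambda\mu_j)\le\prod_{j\in S}(\lambda\mu_j),$$
because a Poisson probability is at most one. For $s\ge m$, the determinant vanishes. Summing over $S$ and using $\det(\mathbf I+\mathbf Y^\top\mathbf Y)=\sum_S\det(\mathbf Y_S^\top\mathbf Y_S)$, we obtain
$$\omega(\lambda)\,\mathbb E\big[\det(\nabla^2F(\mathbf r)+\mathbf G^\top\mathbf G)\,\big|\,\mathbf h\big]\le\det\mathbf N\prod_j(1+\lambda\mu_j)=\det\nabla^2(F+Q_{\mathbf h})(\mathbf r),\tag{A4}$$
where the last equality is (A2).

*Step 3: Changing variables and changing back.* Given $\mathbf G$, the map $\mathbf r\mapsto\nabla F(\mathbf r)+\mathbf G^\top\mathbf G\mathbf r$ is a diffeomorphism of $\mathbb R^p$ sending $\widehat{\mathbf r}$ to $\mathbf b$. So $\widehat{\mathbf r}$ has a conditional density, and in particular $\mathbf G\widehat{\mathbf r}\ne\mathbf 0$ almost surely. By Tonelli's theorem, (A3), and (A4),
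$$\begin{aligned}\mathbb P\big(\mathbf h(\mathbf G,\widehat{\mathbf r})\in\mathcal B\big)&=\int\mathbb E\Big[\mathbf 1_{\{\mathbf h(\mathbf G,\mathbf r)\in\mathcal B\}}\,\kappa\big(\nabla F(\mathbf r)+\mathbf G^\top\mathbf G\mathbf r\big)\det\big(\nabla^2F(\mathbf r)+\mathbf G^\top\mathbf G\big)\Big]d\mathbf r\\&\le c_m\int_{\mathcal B}\varphi(\mathbf h)\int_{\{\mathbf r:\,Q_{\mathbf h}(\mathbf r)>0\}}\kappa\big(\nabla(F+Q_{\mathbf h})(\mathbf r)\big)\det\nabla^2(F+Q_{\mathbf h})(\mathbf r)\,d\mathbf r\,d\mathbf h.\end{aligned}$$
The function $F+Q_{\mathbf h}$ is strictly convex, so its gradient is injective. The inner integral is therefore at most $\int\kappa=1$. □

A passage to the limit removes the smoothness, the strong convexity, and the random term.

**Lemma A2** (Non-Smooth Costs)**.** *Let $F$ be continuous and convex on a non-empty compact convex set $K\subset\mathbb R^p$, and let $\mathcal C\subset\mathbb R^p$ be closed. With probability at least $1-4\sqrt m\,\mathbb P(\mathbf H\notin\mathcal C)$, some minimizer $\mathbf r$ of $\frac12\|\mathbf G\mathbf r\|_2^2+F(\mathbf r)$ over $K$ satisfies (A1) for some unit vector $\mathbf v$ and some $\mathbf h\in\mathcal C$.*

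**Proof.** For $\ell\in\mathbb N$, the function $\mathbf r\mapsto\min_{\mathbf x\in K}\{F(\mathbf x)+\ell\|\mathbf r-\mathbf x\|_2\}$ is convex and Lipschitz. Mollify it with uniform error at most $1/\ell$, and add $\|\mathbf r\|_2^2/\ell$. Apply Lemma A1 to the result, with $\mathbf b$ uniform on the centered ball of radius $1/\ell$. Call the minimizer $\mathbf r_\ell$, and let $\mathbf x_\ell\in K$ attain the above minimum at $\mathbf r_\ell$. Comparing $\mathbf r_\ell$ with a minimizer of the original problem gives
$$\tfrac12\|\mathbf G\mathbf r_\ell\|_2^2+F(\mathbf x_\ell)+\ell\|\mathbf r_\ell-\mathbf x_\ell\|_2\le\min_{\mathbf r\in K}\big\{\tfrac12\|\mathbf G\mathbf r\|_2^2+F(\mathbf r)\big\}+O(1/\ell).$$
Hence $\mathbf r_\ell-\mathbf x_\ell\to\mathbf 0$, and every limit point of the bounded sequence $\mathbf r_\ell$ solves the original problem.

Put $\mathbf h_\ell=\mathbf h(\mathbf G,\mathbf r_\ell)$, and note that $\|\mathbf h_\ell\|_2\le\sqrt m+\|\mathbf G\|_{\rm op}$. By Lemma A1 and Fatou's lemma, with at least the stated probability, $\mathbf h_\ell\in\mathcal C$ for infinitely many $\ell$. Among these $\ell$, take a convergent subsequence of $(\mathbf r_\ell,\mathbf r_\ell/\|\mathbf r_\ell\|_2,\mathbf h_\ell)$, and pass to the limit in (A1). □

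### Appendix A.2. Sharp Analysis of the G-PCR

#### Appendix A.2.1. The Scalar Problem

Expanding the square in (5) and writing $d=a(x-\Theta_0)$ gives
$$\mathcal O(q,\gamma)=-\frac{q^2}4+\mathbb E\min_{x\in\mathbb V}\Big\{\frac{q\sqrt\zeta}{2}\Big(\frac1\gamma+\gamma\sigma^2+\gamma d^2\Big)-qHd+\alpha\widetilde{\mathcal P}(x)\Big\}.\tag{A5}$$
For $q>0$, let $D$ be the value of $d$ at the unique minimizer. At $(q_\star,\gamma_\star)$, this is $D=a(\widehat\Theta-\Theta_0)$.

**Lemma A3** (Stationarity)**.** *At $(q_\star,\gamma_\star)$, the number $R=(\mathbb E[D^2])^{1/2}$ is positive, and*
$$\gamma_\star^2(R^2+\sigma^2)=1,\qquad\mathbb E[HD]=\frac{\sqrt\zeta}{\gamma_\star}-\frac{q_\star}2.\tag{A6}$$

**Proof.** We use the envelope theorem [20]: if $f(t,x)$ and $\nabla_tf$ are continuous, $x$ ranges over a compact set, and $f(t_0,\cdot)$ has a unique minimizer $x_0$, then $\min_xf(t,x)$ has gradient $\nabla_tf(t_0,x_0)$ at $t_0$. With dominated convergence, it shows that $\mathcal O$ is continuously differentiable on $(0,\infty)^2$, and
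$$\partial_\gamma\mathcal O=\frac{q\sqrt\zeta}2\Big(\sigma^2+\mathbb E[D^2]-\frac1{\gamma^2}\Big),\qquad\partial_q\mathcal O=\frac{\sqrt\zeta}2\Big(\frac1\gamma+\gamma\sigma^2+\gamma\,\mathbb E[D^2]\Big)-\mathbb E[HD]-\frac q2.$$
Since $\mathbb E[D^2]$ is uniformly bounded, the first formula confines the minimization over $\gamma$ to a fixed compact subinterval of $(0,\infty)$. It also gives the first identity. The envelope theorem, now applied to $\min_\gamma\mathcal O(q,\gamma)$ at its maximizer $q_\star>0$, gives $\partial_q\mathcal O(q_\star,\gamma_\star)=0$. This is the second identity.

Finally, given $\Theta_0$, the variable $\widehat\Theta$ takes each of the values $-L$ and $U$ with positive probability. So $R=0$ would force $\Theta_0=-L=U=0$, contradicting $\sigma_\theta^2>0$. □

#### Appendix A.2.2. Two Properties of the Penalty

The first property lets us pass from one minimizer to all of them.

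**Lemma A4** (Uniqueness)**.** *Almost surely, a minimizer of (4) with non-zero residual is the only minimizer.*

**Proof.** Let $\Sigma$ be the countable set of slopes of $\widetilde{\mathcal P}$ on the open intervals where it is affine. Almost surely, every column submatrix $\widehat{\mathbf X}_S$ has full rank. If $S$ has more than $n$ elements, the row space of $\widehat{\mathbf X}_S$ is a uniformly distributed proper subspace of $\mathbb R^S$, so it almost surely contains no non-zero vector of $\Sigma^S$.

Suppose that two minimizers differ exactly on $S\ne\emptyset$. Every convex term of (4) is affine on the segment joining them. Hence they have a common residual $\boldsymbol\delta=\mathbf y-\widehat{\mathbf X}\widehat{\boldsymbol\theta}$. Thus $\widehat{\mathbf X}_S$ has a non-trivial kernel, and $S$ has more than $n$ elements. Stationarity at the midpoint gives $2\widehat{\mathbf X}_S^\top\boldsymbol\delta/\alpha\in\Sigma^S$. This vector must be zero, and so $\boldsymbol\delta=\mathbf 0$. □

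Let $\mathcal T(x)$ be $\frac{\alpha}{2a}$ times the subdifferential at $x$ of the function equal to $\widetilde{\mathcal P}$ on $\mathbb V$ and to $+\infty$ elsewhere. The map $\mathcal T$ is monotone, and the optimality condition defining $x=\eta(\theta,\xi)$ reads
$$\frac{q_\star}2\Big(\xi-\gamma_\star\sqrt\zeta\,a(x-\theta)\Big)\in\mathcal T(x).\tag{A7}$$
The second property lets us treat every order $k$ without higher moments of $\Theta_0$.

**Lemma A5** (Test Functions)**.** *Let $\psi$ have order $k$, and fix $c_0>0$. If $s-c(x-\theta)\in\mathcal T(x)$ and $s'-c'(x'-\theta)\in\mathcal T(x')$ with $c,c'\ge c_0$, then*
$$|\psi(x,\theta)-\psi(x',\theta)|\le C(1+|s|+|s'|)^{k-1}|x-x'|,$$
*where $C$ depends only on $\psi$, $\mathcal T$, and $c_0$.*

**Proof.** We may assume $x<x'$, so that $x<U$ and $x'>-L$. Since $\widetilde{\mathcal P}$ is Lipschitz on $\mathbb V$, we have $\sup\mathcal T(x)\le C$ and $\inf\mathcal T(x')\ge-C$. The two inclusions give $-C(1+|s'|)\le\theta\le C(1+|s|)$. Now apply the pseudo-Lipschitz bound. □

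#### Appendix A.2.3. General Performance Metric: Proof of Theorem 1

*Step 1: Reduction to Lemma A2.* By (3), $\mathbf y=\widehat{\mathbf X}\boldsymbol\theta_0+\mathbf z$ with $\mathbf z=\boldsymbol\epsilon-\mathbf E\boldsymbol\theta_0$, and $(\boldsymbol\theta_0,\mathbf z)$ is independent of $\widehat{\mathbf X}$. Given $(\boldsymbol\theta_0,\boldsymbol\epsilon)$, we have $\mathbf E\boldsymbol\theta_0\sim\mathsf N(\mathbf 0,\sigma_e^2|\boldsymbol\theta_0|^2\mathbf I_n)$. The law of large numbers therefore gives $\|\mathbf z\|_2/\sqrt p\xrightarrow{P}\sqrt\zeta\,\sigma$.

Rotate $\mathbb R^n$, by a rotation depending only on $\mathbf z$, so that $\mathbf z$ points along the first axis. The rotated matrix $\sqrt p\,\widehat{\mathbf X}/a$ is standard Gaussian and independent of $(\boldsymbol\theta_0,\mathbf z)$. Let $\mathbf g^\top$ be its first row, and let $\mathbf G$ consist of the other $m=n-1$ rows. In the variable $\mathbf r=a(\boldsymbol\theta-\boldsymbol\theta_0)\in K=a(\mathbb V^p-\boldsymbol\theta_0)$, the cost (4) multiplied by $p/2$ is
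$$\tfrac12\|\mathbf G\mathbf r\|_2^2+F(\mathbf r),\qquad F(\mathbf r)=\tfrac12\big(\sqrt p\,\|\mathbf z\|_2-\mathbf g^\top\mathbf r\big)^2+\tfrac{\alpha p}2\,\mathcal P(\boldsymbol\theta_0+\mathbf r/a).\tag{A8}$$

*Step 2: Five empirical averages.* For real $\theta,h,g$, put $x=\eta\big(\theta,\gamma_\star(Rh+\sigma g)\big)$ and $d=a(x-\theta)$, and define the continuous map
$$\mathbf f(\theta,h,g)=\big(d^2,\ hd,\ gd,\ (1+|h|+|g|)^{2k},\ \psi(x,\theta)\big).$$
Let $\bar{\mathbf f}(\theta)=\mathbb E\,\mathbf f(\theta,H_1,H_2)$, where $H_1,H_2$ are independent $\mathsf N(0,1)$ variables.

For fixed $\theta$, each component of $\mathbf f(\theta,H_1,H_2)$ has variance at most $C(1+\theta^2)$. For the first four, this follows from the boundedness of $x$, which gives $|d^2-a^2\theta^2|\le C(1+|\theta|)$. For the fifth, apply (A7) and Lemma A5 to two independent copies of $(H_1,H_2)$.

By (A6), $H=\gamma_\star(RH_1+\sigma H_2)$ is standard normal, with $\mathbb E[H_1|H]=\gamma_\star RH$ and $\mathbb E[H_2|H]=\gamma_\star\sigma H$. So the first three components of $\mathbb E\,\bar{\mathbf f}(\Theta_0)$ are $R^2$, $\sqrt\zeta R-\tau_1$, and $\sqrt\zeta\sigma-\tau_2$, where
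$$\tau_1=\tfrac12q_\star\gamma_\star R>0,\qquad\tau_2=\tfrac12q_\star\gamma_\star\sigma.$$
The fourth component is finite, and the fifth is $\mathbb E[\psi(\widehat\Theta,\Theta_0)]$.

Consider the closed set
$$\mathcal C=\Big\{\mathbf h\in\mathbb R^p:\Big\|\frac1p\sum_{j=1}^p\big(\mathbf f(\theta_{0,j},h_j,g_j)-\bar{\mathbf f}(\theta_{0,j})\big)\Big\|_2\le p^{-1/8}\Big\}.$$
Chebyshev's inequality gives $\mathbb P(\mathbf H\notin\mathcal C)\le Cp^{-3/4}$. Apply Lemma A2 to (A8) conditionally on $(\boldsymbol\theta_0,\mathbf z,\mathbf g)$, and then average. With probability $1-O(p^{-1/4})$, there is a minimizer $\widehat{\mathbf r}=a(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)$ that satisfies (A1) with some unit vector $\mathbf v$ and some $\mathbf h\in\mathcal C$. (This event is the projection of a closed set, hence measurable.)

Using this $\mathbf h$, define the decoupled estimate
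$$\theta_j^\circ=\eta\big(\theta_{0,j},\gamma_\star(Rh_j+\sigma g_j)\big),\qquad\mathbf r^\circ=a(\boldsymbol\theta^\circ-\boldsymbol\theta_0).$$
Apply the law of large numbers to $\bar{\mathbf f}(\theta_{0,j})$. On events whose probability tends to one, we then have $\|\mathbf z\|_2/\sqrt p=\sqrt\zeta\sigma+o(1)$ and
$$|\mathbf r^\circ|=R+o(1),\quad\langle\mathbf h,\mathbf r^\circ\rangle=\sqrt\zeta R-\tau_1+o(1),\quad\langle\mathbf g,\mathbf r^\circ\rangle=\sqrt\zeta\sigma-\tau_2+o(1),\tag{A9}$$
$$\frac1p\sum_j(1+|h_j|+|g_j|)^{2k}\le C,\qquad\frac1p\sum_j\psi(\theta_j^\circ,\theta_{0,j})=\mathbb E[\psi(\widehat\Theta,\Theta_0)]+o(1).\tag{A10}$$
Here each $o(1)$ is bounded by a deterministic null sequence. The rest of the proof is deterministic and takes place on these events.

*Step 3: Monotonicity.* Put $\rho=|\widehat{\mathbf r}|$ and $\widehat{\mathbf v}=\sqrt p\,\mathbf v$, so that $\widehat{\mathbf r}=\rho\widehat{\mathbf v}$ and $|\widehat{\mathbf v}|=1$. Put $\mathbf v^\circ=\mathbf r^\circ/R$, so that $|\mathbf v^\circ|=1+o(1)$. Using (A1), define
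$$t_1=\frac{\|\mathbf G\widehat{\mathbf r}\|_2}p=\sqrt{\frac mp}\,\rho-\langle\mathbf h,\widehat{\mathbf r}\rangle\ge0,\qquad t_2=\frac{\|\mathbf z\|_2}{\sqrt p}-\langle\mathbf g,\widehat{\mathbf r}\rangle.\tag{A11}$$
The quantities $|\mathbf h|,|\mathbf g|,\rho,t_1,t_2$ are bounded, by (A9), (A10), and $|\widehat{\mathbf r}-\mathbf r^\circ|\le a(L+U)$. Consider
$$\widehat{\mathbf s}=t_1\big(\mathbf h-\sqrt{m/p}\;\widehat{\mathbf v}\big)+t_2\mathbf g,\qquad\mathbf s^\circ=\tau_1\big(\mathbf h-\sqrt\zeta\,\mathbf v^\circ\big)+\tau_2\mathbf g.\tag{A12}$$
By (A1), the optimality condition of (A8) says that $\widehat s_j\in\mathcal T(\widehat\theta_j)$ for every $j$. By (A7), $s_j^\circ\in\mathcal T(\theta_j^\circ)$. With $\boldsymbol\Delta=\widehat{\mathbf r}-\mathbf r^\circ$, monotonicity of $\mathcal T$ gives $\langle\widehat{\mathbf s}-\mathbf s^\circ,\boldsymbol\Delta\rangle\ge0$.

From (A9) and (A11),
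$$\begin{aligned}\langle\mathbf h,\boldsymbol\Delta\rangle&=\sqrt\zeta(\rho-R)-(t_1-\tau_1)+o(1),\\\langle\mathbf g,\boldsymbol\Delta\rangle&=-(t_2-\tau_2)+o(1),\\\langle t_1\widehat{\mathbf v}-\tau_1\mathbf v^\circ,\boldsymbol\Delta\rangle&=(t_1-\tau_1)(\rho-R)+\tfrac12(t_1R+\tau_1\rho)\,|\widehat{\mathbf v}-\mathbf v^\circ|^2+o(1).\end{aligned}$$
On substituting these into the monotonicity inequality, the terms in $(t_1-\tau_1)(\rho-R)$ cancel, leaving
$$(t_1-\tau_1)^2+(t_2-\tau_2)^2+\frac{\sqrt\zeta}2(t_1R+\tau_1\rho)\,|\widehat{\mathbf v}-\mathbf v^\circ|^2\le o(1).$$
All three terms are non-negative. Hence $t_1\to\tau_1>0$, and then $|\widehat{\mathbf v}-\mathbf v^\circ|\to0$. By (A9) and (A11) again,
$$t_1=\rho\big(\sqrt{m/p}-\langle\mathbf h,\widehat{\mathbf v}\rangle\big)=\rho\,\big(\tau_1/R+o(1)\big).$$
Therefore $\rho\to R$, and $a|\widehat{\boldsymbol\theta}-\boldsymbol\theta^\circ|=|\rho\widehat{\mathbf v}-R\mathbf v^\circ|\to0$.

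*Step 4: Conclusion.* For large $p$, we have $t_1>0$, so the residual is non-zero. By Lemma A4, $\widehat{\boldsymbol\theta}$ is the only minimizer of (4), outside a null event.

The two inclusions following (A12) have the form required in Lemma A5, with $|s|+|s'|\le C(|h_j|+|g_j|)$. Their coefficients are $c=at_1\sqrt{m/p}/\rho$ and $c'=a\tau_1\sqrt\zeta/R$, and $c\to c'>0$. That lemma, the Cauchy–Schwarz inequality, and the first part of (A10) give
$$\frac1p\sum_j\big|\psi(\widehat\theta_j,\theta_{0,j})-\psi(\theta_j^\circ,\theta_{0,j})\big|\le C\,|\widehat{\boldsymbol\theta}-\boldsymbol\theta^\circ|\to0.$$
The second part of (A10) now yields (7). □

## Appendix B. A Note on the Uniqueness of the Scalar Solution

This appendix supports Remark 2 and is not used in the proof of Theorem 1.

**Proposition A1.** *The function $J(q)=\inf_{\gamma>0}\mathcal O(q,\gamma)$ has a unique maximizer $q_\star\ge0$. The scalar problem has a unique optimal solution if and only if $q_\star>0$. This holds whenever $\zeta\ge1$ or $\widetilde{\mathcal P}$ has a unique minimizer on $\mathbb V$.*

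**Proof.** By (A5), $J(q)+q^2/4$ is finite and is an infimum of affine functions of $q$, taken over $\gamma$ and over $\mathbb V$-valued random variables. So $J$ is upper semicontinuous, is strictly concave, and tends to $-\infty$. This proves the first claim.

If $q=0$, every $\gamma$ is optimal. If $q>0$, then $\mathcal O$ is strictly convex in $\nu=1/\gamma$, because $d^2/\nu$ is jointly convex and $\sigma^2/\nu$ is strictly convex. The minimizer $\gamma(q)$, which lies in the compact interval found in Lemma A3, is then unique. This proves the second claim.

The computation in Lemma A3 now gives, for every $q>0$,
$$J'(q)=\sqrt{\zeta\,(\sigma^2+\mathbb E[D^2])}-\mathbb E[HD]-q/2.$$
It suffices to show that $\liminf_{q\downarrow0}J'(q)>0$. If $\zeta\ge1$, this follows from $\mathbb E[HD]\le(\mathbb E[D^2])^{1/2}\le C$ and $\sigma>0$. If $\widetilde{\mathcal P}$ has a unique minimizer $x_0$ on $\mathbb V$, then the minimizer in (A5) tends to $x_0$ as $q\downarrow0$. Dominated convergence gives $\mathbb E[HD]\to0$, and the claim follows. □

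Some condition is necessary. Take $\widetilde{\mathcal P}=0$ and $L+U>0$. In (A5), choose $\gamma=1$, with $x=U$ when $H>0$ and $x=-L$ otherwise. This gives $J(q)\le q\big(C\sqrt\zeta-a(L+U)/\sqrt{2\pi}\big)$, with $C$ independent of $\zeta$. Since $J(0)=0$, we have $q_\star=0$ for small $\zeta$, and the formula (6) is then undefined.

## References

1. Alrashdi, A.M.; Alazmi, M.; Alrasheedi, M.A. Generalized penalized constrained regression: Sharp guarantees in high dimensions with noisy features. *Mathematics* **2023**, *11*, 3706.
2. Bayati, M.; Montanari, A. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory* **2012**, *58*, 1997–2017.
3. El Karoui, N. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields* **2018**, *170*, 95–175.
4. Bellec, P.C.; Shen, Y.; Zhang, C.-H. Asymptotic normality of robust M-estimators with convex penalty. arXiv:2107.03826.
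5. Gordon, Y. Some inequalities for Gaussian processes and applications. *Isr. J. Math.* **1985**, *50*, 265–289.
6. Stojnic, M. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
7. Thrampoulidis, C.; Abbasi, E.; Hassibi, B. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory* **2018**, *64*, 5592–5628.
8. Miolane, L.; Montanari, A. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Stat.* **2021**, *49*, 2313–2335.
9. Celentano, M.; Montanari, A.; Wei, Y. The Lasso with general Gaussian designs with applications to hypothesis testing. arXiv:2007.13716.
10. Ghane, R.; Malik, V.; Hassibi, B. A convex Gaussian min–max theorem for matrix variables. arXiv:2612.44434.
11. Bosch, D. A frozen Gaussian comparison for high-dimensional training dynamics. arXiv:2612.20275.
12. Panahi, A. A Gaussian comparison theorem for training dynamics in machine learning. arXiv:2603.09310.
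13. Malik, V.; Hassibi, B. Deriving approximate message passing from the convex Gaussian min-max theorem. arXiv:2606.27769.
14. Maillard, A.; Ben Arous, G.; Biroli, G. Landscape complexity for the empirical risk of generalized linear models. *Proc. Mach. Learn. Res.* **2020**, *107*, 287–327.
15. Asgari, K.; Montanari, A.; Saeed, B. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.
16. Chaudhuri, K.; Monteleoni, C.; Sarwate, A.D. Differentially private empirical risk minimization. *J. Mach. Learn. Res.* **2011**, *12*, 1069–1109.
17. Zhou, Q. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Am. Stat. Assoc.* **2014**, *109*, 1495–1516.
18. Tibshirani, R.J. The lasso problem and uniqueness. *Electron. J. Stat.* **2013**, *7*, 1456–1490.
19. Bellec, P.C.; Koriyama, T. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
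20. Danskin, J.M. The theory of max-min, with applications. *SIAM J. Appl. Math.* **1966**, *14*, 641–664.
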